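# Signaling Certainty Equivalence Control with Unknown Decoupled Dynamics: Optimal Regret for Every Communication Budget

Claude

*Autonomous unpublished manuscript*

***Abstract*— Two agents observe separate linear subsystems with unknown dynamics, act through the sum of their inputs, and share a quadratic cost. The known guarantee for this problem is $O(\sqrt T)$ regret over horizon $T$, with repeated exchanges of real-valued estimates. We obtain $O(\sqrt T)$ regret with no communication link. Under a dimension condition, the same algorithm has $O(\log T)$ regret on almost every instance. We then determine the order of the local minimax regret for every budget of $b$ bits, at every stabilizable instance whose two input matrices are nonzero. It is $\log T$, or $\log T+\min\{\sqrt T,T/(b+1)\}$, or $\sqrt T$, according to an explicit linear-algebraic test. All three cases occur.**

## I. Introduction

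Robots in a formation and vehicles in a platoon have separate dynamics and sensors, but a common objective. When the dynamics are unknown, the best action of one member depends on a model that only another can identify. We ask how much the members must communicate in order to learn well.

We study the decentralized linear quadratic (DecLQ) problem of Wang, Heydaribeni, Koushanfar and Javidi [1]. Each of two agents observes its own subsystem, and their inputs are added. The main theorem of [1] bounds the regret of the FedCE algorithm by $O(\sqrt T)$. With the schedule proposed there, the agents exchange real matrices of order $T^{1/4}$ times.

For a centralized learner, certainty equivalence attains the optimal rate $\sqrt T$ up to logarithms [2], [3], and structural knowledge can permit polylogarithmic regret [4]. Building on [5], Liu [6] identified the exact boundary between $\log T$ and $\sqrt T$ local minimax regret for affinely structured models. That classification is the closest result to ours, but its learner observes the whole state.

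In decentralized control, square-root regret is known under partially nested information [7]. Linear regret can be unavoidable when agents cannot communicate and act only on their own subsystems [8]. Han, Kostina and Hassibi [9] showed that order $\log T$ bits from a plant to a single controller are necessary and sufficient for nearly square-root regret. The use of a known plant as a communication channel is studied in [10], [11].

We propose SigCE (Signaling Certainty Equivalence), in which the agents communicate through the unknown plant. Our contributions are as follows.

- With $b\ge0$ explicit bits, SigCE has expected regret at most
$$C\min\Big\{\sqrt T,\ \frac{\log T}{\sigma_{\rm loc}^2},\ \frac{\log T+T/(b+1)}{\sigma_{\rm cen}^2}\Big\}.$$
Here $\sigma_{\rm loc}$ and $\sigma_{\rm cen}$ measure identifiability from local and from pooled observations. The algorithm knows neither number (Theorem 2).
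- If no input block is larger than either state block, then $\sigma_{\rm loc}>0$ almost everywhere. The regret is then $O(\log T)$ with zero bits (Lemma 6).
- We prove lower bounds for all interactive policies, including those that signal through the plant. This gives the exact order of the local minimax regret for every $b$ (Theorems 3 and 4).
- For two planar robots, we show that $\sqrt T$ bits are no better in order than none. Order $T/\log T$ bits are necessary and sufficient to match a centralized learner (Section VI).

Unlike FedCE, our algorithm is given the noise covariance, a compact set containing the model, and the horizon. Remark 1 removes the horizon when $b=0$. The compact set may be arbitrarily large, and we need neither open-loop stability nor a known stabilizing gain.

Section II collects background, and Section III states the problem. Section IV describes SigCE, Section V proves the bounds, and Section VI treats the robot example.

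### A. Notation

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_{\rm op}$ for the operator norm. KL and TV denote relative entropy and total variation distance. Constants $c,C>0$ and $\lambda\in(0,1)$ may change from line to line. They depend on the cost matrices and on the model set, or on the nominal model and direction, but never on $T$ or $b$. The symbol $\asymp$ means equality up to such constants.

## II. Preliminaries

### A. Centralized LQ control with a known model

Consider $x(t+1)=Ax(t)+Bu(t)+w(t)$, with $x(0)=0$ and i.i.d. noise normalized to $w(t)\sim\mathcal N(0,I_n)$. The step cost is $x^\top Qx+u^\top Ru$, where $Q,R\succ0$. For a stabilizable model $\theta=(A,B)$, the optimal input is $u=K(\theta)x$, where
$$L=(P^{-1}+BR^{-1}B^\top)^{-1},\qquad P=Q+A^\top LA\succ0,\qquad K=-R^{-1}B^\top LA. \tag{1}$$
The matrix $F=A+BK=P^{-1}LA$ is stable, and $P,K$ are real analytic in $(\theta,Q,R)$.

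Let $v=(\dot A,\dot B)$ and $E=\dot A+\dot BK$. Differentiating $RK+B^\top PF=0$ and $P=Q+K^\top RK+F^\top PF$ gives
$$(R+B^\top PB)\,DK(\theta)v=-(\dot B^\top PF+B^\top\dot PF+B^\top PE),\qquad \dot P=F^\top\dot PF+E^\top PF+F^\top PE. \tag{2}$$

### B. Regret with an unknown model

The regret and the *deviation* of a policy $\pi$ are
$$\mathcal R(\pi,T;\theta)=\mathbb E\sum_{t<T}(x^\top Qx+u^\top Ru)-T\operatorname{tr}P,\qquad D_T=\mathbb E\sum_{t<T}\|u(t)-K(\theta)x(t)\|^2 .$$

**Lemma 1:** *Uniformly on compact sets of stabilizable models, $cD_{\lfloor T/2\rfloor}-C\le\mathcal R\le CD_T$.*

*Proof:* We may assume finite expected cost. Completing the square gives $\mathcal R=\mathbb E\sum_t\|u-Kx\|^2_{R+B^\top PB}-\mathbb E\|x(T)\|_P^2$, which proves the upper bound.

Let $P_m,K_m$ be the optimal cost matrix and gain with $m$ steps remaining. The Riccati map is monotone and concave, and sends $0$ to $Q\succeq cP$. By induction, $0\preceq P-P_m\preceq(1-c)^mP$. Completing the square with $P_m$ therefore gives $\mathcal R+C\ge c\,\mathbb E\sum_t\|u-K_{T-t}x\|^2$. Finally, $\|K_{T-t}-K\|\le C\lambda^T$ for $t<T/2$, and $\mathbb E\sum_t\|x\|^2\le C(\mathcal R+CT)$. ∎

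### C. Two probabilistic tools

**Lemma 2:** *If $Z_t$ is adapted and $\mathbb P(|Z_t|\ge a\mid\text{past})\ge1/2$, then $\sum_{t=1}^\ell Z_t^2\ge a^2\ell/4$ with probability at least $1-e^{-\ell/8}$.*

This is the Azuma–Hoeffding inequality applied to the indicators of $|Z_t|\ge a$.

**Lemma 3 (Hadar, Liu, Polyanskiy and Shayevitz):** *Two parties hold jointly Gaussian vectors $\xi_1,\xi_2$ whose canonical correlations are at most $\rho$. Let $\Pi$ be the transcript, including common randomness, of a randomized interactive protocol with finitely many finite-valued messages. Let $\bar P_\Pi$ be its law when the inputs are independent with the same marginals. Then*
$$\mathrm{KL}(P_\Pi\|\bar P_\Pi)\le\rho^2I(\Pi;\xi_1,\xi_2).$$

For i.i.d. pairs with correlation $\rho$, this is [12, Eq. (10), Theorems 4 and 5]. The stated form follows because the parties can generate $\xi_1,\xi_2$ from such pairs by adding private noise and applying linear maps. By data processing, $\Pi$ carries no more information about the pairs than about $(\xi_1,\xi_2)$.

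## III. Problem Statement: Decentralized LQ Control with a Bit Budget

As in [1], $A=\operatorname{diag}(A_1,A_2)$ and $B=\operatorname{diag}(B_1,B_2)$, with $B_i\in\mathbb R^{n_i\times d_i}$. All models and directions below are block diagonal. Agent $i$ observes only $x_i(t)$ and chooses $u_i(t)\in\mathbb R^{d_1+d_2}$. The plant and the cost receive $u=u_1+u_2$. We split a gain by columns as $K=[K^1,K^2]$, so that the actions $u_i=K^ix_i$ implement $u=Kx$.

In a *$b$-bit policy*, the agents may exchange bits between observing and acting, with at most $b$ bits over the whole horizon. Whether a bit is sent, and by whom, is determined by the time, the earlier bits and a shared random seed. An agent's actions and bits may also depend on its own state history. SigCE needs only private randomness.

For a stabilizing gain $K'$, put $F=A+BK'$ and $\Sigma=\sum_{j\ge0}F^j(F^j)^\top$. Define the stationary moments
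$$M_{\rm loc}(\theta,K')=\big(\mathbb E\,x_i(t+l)x_i(t)^\top\big)_{i=1,2;\ 0\le l<2n}=\big((F^l\Sigma)_{ii}\big)_{i,l},$$
$$M_{\rm cen}(\theta,K')=\big(\mathbb E\,x(t+l)\operatorname{sgn}(x(t))^\top\big)_{l=0,1}=\big(\sqrt{2/\pi}\,F^l\Sigma\operatorname{diag}(\Sigma)^{-1/2}\big)_{l=0,1}.$$
Agent $i$ can estimate its blocks of $M_{\rm loc}$ alone. It can estimate its rows of $M_{\rm cen}$ if it receives the signs of the other state. Set
$$J_{\rm loc}(\theta)v=\tfrac{d}{ds}M_{\rm loc}(\theta+sv,K(\theta))\big|_{s=0},\qquad J_{\rm cen}(\theta)v=\dot A+\dot BK(\theta).$$
Let $\sigma_{\rm loc}(\theta)$ and $\sigma_{\rm cen}(\theta)$ be the minima of $\|J_{\rm loc}v\|$ and $\|J_{\rm cen}v\|$ over unit $v$. Since $M_{\rm loc}$ depends only on $F$, we have $\ker J_{\rm cen}\subseteq\ker J_{\rm loc}$.

**Definition 1 (Types):** *A stabilizable model is of Type I if $DK$ vanishes on $\ker J_{\rm loc}$. It is of Type II if $DK$ vanishes on $\ker J_{\rm cen}$ but not on $\ker J_{\rm loc}$. Otherwise it is of Type III.*

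Types I and II together form Liu's controller-identifiable class [6]. Using the radius of [5], [6], we define the local minimax regret
$$\mathcal R^*(\theta_0,T,b)=\inf_{b\text{-bit }\pi}\ \sup_{\|\theta-\theta_0\|\le T^{-1/4}}\mathcal R(\pi,T;\theta).$$
SigCE does not use a nominal model $\theta_0$. It relies on the following assumption.

**Assumption 1:** *Each $(A_i,B_i)$ lies in a known compact set $\Theta_i$ of stabilizable pairs with $B_i\ne0$. We write $\Theta=\Theta_1\times\Theta_2$.*

If $B_i=0$, nothing can reach agent $i$ through the plant.

## IV. Adaptive Algorithm for DecLQ

Three ideas underlie the design.

**Key Idea 1, Signaling through the plant:** Each agent can act on the other's subsystem. A pulse of size $O(\sqrt{\log T})$ conveys one bit reliably, which suffices to agree on a rough model.

**Key Idea 2, Learning while exploiting:** Under a coupled gain, each subsystem excites the other. Although an agent does not see this excitation, its effect on local autocovariances often identifies the model.

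**Key Idea 3, Cancellation:** The sender injects a large multiple of a real number, while the receiver injects the negative of the same multiple of its current guess. Only the difference is charged, and the receiver observes that difference in noise. This is the refinement scheme of Schalkwijk and Kailath [13], with the additive channel replacing their feedback link. Individual actions can be of order $\sqrt T$, but only during $O(\log T)$ signaling steps.

### A. SigCE Algorithm

Put $\Lambda=\log T+T/(b+1)$. The constants $\delta_0,C_0,\dots,C_4$ are fixed in Section V.

**Safe controller:** By compactness, there are finitely many gains $L_j$ and norms $|\cdot|_j$, and numbers $\lambda_0<\lambda_1<1$, with the following property. For each pair in $\Theta_i$, some $A_i+B_iL_j$ is a $\lambda_0$-contraction for $|\cdot|_j$. Agent $i$ applies $L_jx_i$ to its own input block. It keeps $j$ if $|x_i(t+1)|_j\le\lambda_1|x_i(t)|_j$, and otherwise advances $j$ cyclically.

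**Pulse signaling:** Both agents run their safe controllers. Let $h=C_2\sqrt{\log T}$. To send a one to agent $i$, the other agent adds $C_3h$ times each of the $d_i$ coordinate vectors to input block $i$, in consecutive steps. To send a zero, it adds nothing. Agent $i$ reads a one if $\|x_i\|>h$ just before or after any of these steps. A pause of $C_4$ steps follows.

**Warm-up:** In stage $r=1,2,\dots$, let $\delta_r=2^{-r}\delta_0$ and $N_r=\lceil C_0\delta_r^{-2}\log T\rceil$. Each agent runs its safe controller for $N_r$ steps, adding standard Gaussian dither on its own block. It projects the least squares estimate from these steps onto $\Theta_i$. It then rounds the result to a fixed $\delta_r/4$-net of $\Theta_i$ and signals the $O(r)$-bit index by pulses.

Let $\bar\theta$ be the merged estimate. The agents take the first exit that applies, and continue to the next stage if none does.

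1. If $\sigma_{\rm loc}(\bar\theta)\ge C_1\delta_r$, they start tracking with $(\bar\theta,\delta_r,M_{\rm loc})$.
2. If $b\ge\sqrt T$ and $\sigma_{\rm cen}(\bar\theta)\ge C_1\delta_r\sqrt{\Lambda/\log T}$, they start tracking with $(\bar\theta,\delta_r,M_{\rm cen})$.
3. If $N_r\ge\sqrt T$, they signal their projected estimates again, rounded to $T^{-1/4}$-nets. They use the optimal gain of the merged model until time $T$.

When $b\ge\sqrt T$, agent 1 also announces each decision with two explicit bits. Thus the schedule of the link is common knowledge even after a misread pulse.

**Tracking with $(\bar\theta,\delta,M)$:** Let $U$ be the closed ball of radius $\delta$ about $\bar\theta$, and let
$$\mathcal K=\{[K^1(\theta'),K^2(\theta'')]:\theta',\theta''\in U\}.$$
The agents first use $K_1=K(\bar\theta)$ for $\lceil\log T\rceil$ steps. Epoch $k=1,2,\dots$ then uses a gain $K_k\in\mathcal K$, of which agent $i$ knows $K_k^i$. The epoch has $p+2$ slots of $\tau_k=2^{k+1}n$ steps, where $p$ is the number of entries of $(K,M)$.

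Averaging over $t$ in slot 2 gives an empirical version $\hat M_k$ of $M$. Each entry of $m_k=(K_k,\hat M_k)$ is known to one agent. The other agent keeps a copy of that entry, initially zero. All entries and copies are clipped to a fixed interval containing zero and every entry of $(K',M(\vartheta,K'))$, for $\vartheta\in U$ and $K'\in\mathcal K$.

The last step of each remaining slot refreshes one copy. Fix bounded vectors $e_i,f_i$ with $f_i^\top\bar B_ie_i=1$. Suppose agent $i$ holds the copy $\tilde m$ of an entry $m$. On input block $i$, the sender adds $\sqrt{\tau_k}\,m\,e_i$ and agent $i$ adds $-\sqrt{\tau_k}\,\tilde m\,e_i$. Agent $i$ then sets
$$\tilde m\leftarrow\operatorname{clip}\big(\tilde m+f_i^\top x_i(t+1)/\sqrt{\tau_k}\big). \tag{3}$$

At the end of the epoch, agent $i$ combines its own entries with its copies. It finds $(\vartheta,K')\in U\times\mathcal K$ for which $(K',M(\vartheta,K'))$ is nearest to this vector, and sets $K^i_{k+1}=K^i(\vartheta)$. The two agents need not find the same $\vartheta$.

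With $M_{\rm loc}$, tracking uses no explicit bits. With $M_{\rm cen}$, the agents exchange the $n\tau_k$ state signs of slot 2. In that case, epoch $k$ is run only if $4n\tau_k\le b$. Otherwise $K_k$ is kept until time $T$. Tracking therefore uses at most $b/2$ bits.

**Guard:** An agent that ever sees $\|x_i\|>T$ applies only its safe controller from then on, and sends zeros whenever it is scheduled to speak.

## V. Convergence and Regret Analysis

We begin with the warm-up. Switching among finitely many gains goes back to Fu and Barmish [14], and convolution bounds like the following appear in [15].

**Lemma 4:** *Start the safe controller at time $t_0$ with any index, and let $\omega(t)$ be any additive disturbance to subsystem $i$. Then*
$$\|x_i(t)\|\le C\lambda^{t-t_0}\|x_i(t_0)\|+C\sum_{s=t_0}^{t-1}\lambda^{t-1-s}\|\omega(s)\|.$$

*Proof:* Let $j$ be a contracting index for the true pair. If $j$ is abandoned at step $s$, then $(\lambda_1-\lambda_0)|x_i(s)|_j<|\omega(s)|_j$. Hence $\|x_i(s+1)\|\le C\|\omega(s)\|$.

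After the last such step before $t$, or after $t_0$ if there is none, less than one full cycle of switches occurs. A switching step satisfies $\|x_i(s+1)\|\le C\|x_i(s)\|+\|\omega(s)\|$. Between switches, the state contracts by $\lambda_1$ per step in a fixed norm. Composing this bounded number of estimates proves the claim. ∎

Call a noise or dither vector *typical* if its norm is at most $C\sqrt{\log T}$, with $C$ chosen so that this fails with probability at most $T^{-10}$.

**Lemma 5:** *Disregard the guard.*

*(a) For suitable $C_2,C_3,C_4$, as long as all vectors are typical, every bit is read correctly and every stage ends with $\|x_i\|\le h$.*

*(b) If a stage of $N$ steps starts with $\|x_i\|^2\le N$, its projected estimate has error above $\epsilon$ with conditional probability at most $Ce^{-cN\epsilon^2}$.*

*Proof:* (a) Choose $C_2$ so that typical vectors contribute at most $h/2$ in Lemma 4. Some column of $B_i$ has norm at least $c$. Choose $C_3$ so that the corresponding pulse moves any state of norm at most $h$ to one of norm above $h$. Finally, choose $C_4$ so that all earlier pulses contribute at most $h/2$ after a pause.

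(b) We use the small-ball method of [16]. Let $\phi(t)$ stack the local state and input, and put $V=\sum\phi\phi^\top$ and $S=\sum w_i\phi^\top$. The least squares error is $SV^{-1}$. Lemma 4 and a chi-square bound give $\operatorname{tr}V\le CN$, except with probability $e^{-cN}$.

Fix a unit vector $a$. For each fixed gain $L_j$, the value that $a^\top\phi(t)$ would take is Gaussian given the history through time $t-1$, with variance at least $c$. A union bound over $j$ verifies the hypothesis of Lemma 2. Applying that lemma on a net of constant size gives $V\succeq cNI$, except with probability $Ce^{-cN}$.

The Gaussian exponential supermartingale gives $\mathbb P(\|S\|>cN\epsilon,\ \operatorname{tr}V\le CN)\le Ce^{-c'N\epsilon^2}$. Projection at most doubles the error, and only $\epsilon\le\operatorname{diam}\Theta_i$ needs consideration. ∎

Choose $\delta_0$ so small that the following holds for all $\bar\theta\in\Theta$ and $\delta\le\delta_0$. The closed loops formed from $U$ and $\mathcal K$ are all $\lambda$-contractions in the norm defined by $P(\bar\theta)$. The maps $K,M_{\rm loc},M_{\rm cen}$ have bounded first and second derivatives there. In particular, $\sigma_{\rm loc}$ and $\sigma_{\rm cen}$ are bounded and Lipschitz.

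For either pair $(J,M)$, all $\theta,\theta'\in U$ and all $K'\in\mathcal K$, Taylor's theorem gives
$$\|J(\bar\theta)(\theta'-\theta)\|\le C\|M(\theta',K')-M(\theta,K')\|+C\delta\|\theta'-\theta\|. \tag{4}$$
For $M_{\rm cen}=(M_0,M_1)$, this uses the identity $A+BK'=M_1M_0^{-1}$.

**Theorem 1 (Gain Error):** *There is $c_1>0$ with the following property. Start tracking, without the guard, from $\|x\|^2\le C\log T$, and let the true model $\theta$ lie in $U$. Suppose that $\sigma\in(0,1]$, that $\delta\le c_1\sigma$, and that*
$$\sigma\|K(\theta')-K(\theta)\|\le\|M(\theta',K')-M(\theta,K')\|+T^{-1/2}\qquad(\theta'\in U,\ K'\in\mathcal K). \tag{5}$$
*Then every gain used before time $T$ satisfies $\mathbb E\|K_k-K(\theta)\|^2\le C/(\sigma^2\tau_k)$. The deviation during tracking is at most $C\sigma^{-2}\log T$ for $M_{\rm loc}$, and at most $C\sigma^{-2}\Lambda$ for $M_{\rm cen}$.*

*Proof:* **State moments.** Clipping bounds every injected signal up to epoch $k$ by $C\sqrt{\tau_k}$. All closed loops contract in one norm, and $\sqrt{\tau_k}\lambda^{\tau_k}\le C$. The state therefore has bounded fourth moment at the start of epoch 1, at the start of each slot 2, and just before each injection.

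**Statistical error.** During slot 2, couple $x$ with a trajectory $x'$ that is stationary given $K_k$ and is driven by the same noise. After $t$ steps, $\|x-x'\|_{L^4}\le C\lambda^t$. Each coordinate of $x'$ is conditionally Gaussian with variance at least one. Splitting at the threshold $\lambda^{t/2}$ shows that the signs of $x$ and $x'$ differ with probability at most $C\lambda^{t/2}$. By Hölder's inequality, the corresponding summands of $\hat M_k$ differ by at most $C\lambda^{t/8}$ in $L^2$.

The same coupling, applied to $x'$ and an independently restarted copy, shows that the stationary summands have geometrically decaying covariances. Hence
$$\|\hat M_k-M(\theta,K_k)\|_{L^2}\le C\tau_k^{-1/2}. \tag{6}$$

**Error recursion.** Let $\tilde m_k$ be the vector of copies after epoch $k$, and set
$$g_k=\|K_k-K(\theta)\|_{L^2},\qquad a_k=\|m_k-\tilde m_{k-1}\|_{L^2},\qquad \epsilon_k=\|m_k-\tilde m_k\|_{L^2}.$$
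Since $|1-f_i^\top B_ie_i|\le C\delta$, the update (3) gives
$$\epsilon_k\le C\delta a_k+C\tau_k^{-1/2}.$$
The pair $(\theta,K_k)$ is feasible in each agent's fit. By (6), the fitted vector is within $C(\epsilon_k+\tau_k^{-1/2})$ of $(K_k,M(\theta,K_k))$ in $L^2$. As $M$ is Lipschitz in the gain, the same bound holds for $M(\vartheta,K_k)-M(\theta,K_k)$. Now (5) and $\tau_k\le T$ give
$$g_{k+1}\le C\sigma^{-1}(\epsilon_k+\tau_k^{-1/2}).$$
Comparing $m_{k+1}$ and $m_k$ with $(K(\theta),M(\theta,K(\theta)))$ gives
$$a_{k+1}\le\epsilon_k+C(g_{k+1}+g_k+\tau_k^{-1/2}).$$
For $k\ge2$, these three inequalities imply
$$a_{k+1}\le C(\delta/\sigma)(a_k+a_{k-1})+C\sigma^{-1}\tau_k^{-1/2}.$$
Choose $c_1$ so that $C\delta/\sigma\le1/8$. The initial values are bounded and $(\sqrt2+2)/8<1/2$. Induction gives $a_k,g_k\le C\sigma^{-1}\tau_k^{-1/2}$.

**Deviation.** The injections of epoch $k$ contribute at most $C\tau_ka_k^2\le C\sigma^{-2}$. For the same reason, $\mathbb E\|x(t_k)\|^2\le C\sigma^{-2}$ at the start $t_k$ of each epoch. The gain $K_k$ is bounded and determined at time $t_k$. Given the past, the expected state energy of the epoch is at most $C(\|x(t_k)\|^2+\tau_k)$. The gain error thus contributes at most $C(\sigma^{-2}+\tau_kg_k^2)\le C\sigma^{-2}$.

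There are $O(\log T)$ epochs. If the gain is frozen at epoch $k$, then $\tau_k\ge c(b+1)$, and the remaining steps contribute at most $C\sigma^{-2}(1+T/(b+1))$. ∎

**Theorem 2 (Regret Bound):** *Under Assumption 1, for all $T\ge2$ and $b\ge0$, there is a $b$-bit policy, namely SigCE for large $T$, such that every $\theta\in\Theta$ satisfies*
$$\mathcal R(\pi,T;\theta)\le C\,\Phi(\theta),\qquad \Phi(\theta)=\min\Big\{\sqrt T,\ \frac{\log T}{\sigma_{\rm loc}(\theta)^2},\ \frac{\Lambda}{\sigma_{\rm cen}(\theta)^2}\Big\}.$$
*A term with zero denominator is read as infinite.*

*Proof:* For bounded $T$, use zero input. For large $T$, the announcements use $O(\log T)\le b/2$ bits whenever they are made, so the budget is respected. By Lemma 1, it suffices to bound $D_T$.

First disregard the guard. Let $\mathcal G$ be the event that all warm-up vectors are typical and every projected estimate has error at most $\delta_r/4$. For large $C_0$, Lemma 5 gives $\mathbb P(\mathcal G^c)\le CT^{-8}$. On $\mathcal G$, the agents agree and $\|\bar\theta-\theta\|\le\delta_r$ at each stage.

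Suppose they exit at stage $r\ge2$. Every test failed at stage $r-1$, so
$$N_r\le C\sqrt T,\qquad \sigma_{\rm loc}(\theta)\le C\delta_r,\qquad \sigma_{\rm cen}(\theta)\le C\delta_r\sqrt{\Lambda/\log T}\quad\text{if }b\ge\sqrt T.$$
If $b<\sqrt T$, the third term of $\Phi$ is at least $c\sqrt T$. In either case $N_r\le C\Phi(\theta)$. This also holds for $r=1$, because $\Phi\ge c\log T$.

On $\mathcal G$, the warm-up therefore lasts at most $C\Phi$ steps. Its pulses have energy $O(r^2\log T)$, plus $O(\log^2T)$ at Exit 3, and both are $O(N_r)$. By Lemma 4, the warm-up contributes at most $C\Phi$ in expectation on $\mathcal G$.

At Exit 1, inequality (4) gives (5) with $\sigma=c\,\sigma_{\rm loc}(\bar\theta)$, and $\delta_r\le c_1\sigma$, provided $C_1$ is large. The same holds at Exit 2 with $\sigma_{\rm cen}$. The event $\mathcal G$ is determined when tracking starts, so Theorem 1 applies conditionally. In both cases it bounds the later deviation by $C\delta_r^{-2}\log T\le C\Phi$.

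Exit 3 can occur only at one deterministic stage. It can occur on $\mathcal G$ only if $\sqrt T\le C\Phi$. The final estimate $\hat\theta$ is then within $\delta_0$ of $\theta$, so the conditional deviation is at most $CT\|\hat\theta-\theta\|^2$. Integrating Lemma 5(b) bounds its expectation by $C\sqrt T$.

Now restore the guard. If $\mathcal G$ holds and all later noise is typical, then $\|x(t)\|\le C\sqrt T<T$ throughout, and the guard never acts. The complementary event has probability at most $CT^{-8}$.

Let $Z$ be the largest norm of a noise or dither vector. Until its guard acts, an agent's input is at most $C(T+Z)$. Afterwards, Lemma 4 applies to its subsystem, with the other agent's input as a disturbance. Hence $\|x\|+\|u\|\le C(T+Z)$ on every path. By Cauchy–Schwarz, the complementary event contributes at most $CT^3\cdot T^{-4}$. ∎

**Remark 1:** The proof is unchanged if $x(0)$ has bounded sub-Gaussian norm. By the last pathwise bound and Lemma 4, $C\log T$ steps of safe control restore this property after a run. For $b=0$, restarts with horizons $2^j$ therefore give $O(\sqrt T)$ regret without knowledge of $T$. Horizons $2^{2^j}$ give $O(\log T)$ when $\sigma_{\rm loc}>0$.

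We turn to lower bounds. Part (ii) below is new. Parts (i) and (iii) also follow from the centralized bounds of [6], and we include proofs for completeness.

**Theorem 3 (Lower Bound):** *Let $\theta_0$ be stabilizable, and let $v$ be a unit direction with $DK(\theta_0)v\ne0$. For all large $T$, all $b\ge0$ and every $b$-bit policy, $\sup_{|s|\le T^{-1/4}}\mathcal R(\pi,T;\theta_0+sv)$ is at least*

*(i) $c\log T$;*

*(ii) $c\min\{\sqrt T,\,T/(b+1)\}$, if $J_{\rm loc}(\theta_0)v=0$;*

*(iii) $c\sqrt T$, if $J_{\rm cen}(\theta_0)v=0$.*

*Proof:* In this proof, a subscript $s$ refers to the model $\theta_0+sv$. Let $N=\lfloor T/2\rfloor$, and let $D(s)$ be the deviation $D_N$ under that model. By Lemma 1, it suffices to bound $\sup_sD(s)$. Part (i) absorbs the additive constant of that lemma.

Stability of the optimal closed loop gives
$$\mathbb E_s\sum_{t<\ell}(\|x\|^2+\|u\|^2)\le C(\ell+D(s)),\qquad \ell\le N. \tag{7}$$
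Also $\|K_s-K_{s'}\|\asymp|s-s'|$. Hence Lemma 2 gives a constant $c_0\in(0,1]$ such that, for any interval $I$ of positive times and under any of these models,
$$\sum_{t\in I}\|(K_s-K_{s'})x(t)\|^2\ge c_0(s-s')^2|I|\quad\text{with probability at least }1-e^{-|I|/8}. \tag{8}$$

**Part (i).** We may assume $\sup_sD(s)\le\sqrt T$. Take a power of two $\ell\in[\sqrt T,N/2]$. Put $\epsilon=\alpha/\sqrt\ell$ and $X_s=\sum_{\ell\le t<2\ell}\|u-K_sx\|^2$.

By (7), the histories up to time $2\ell$ under $s$ and $s+\epsilon$ have relative entropy at most $C\alpha^2$. For small $\alpha$, their TV distance is at most $1/4$. By (8), $X_s+X_{s+\epsilon}\ge c_0\alpha^2/2$ with probability at least $3/4$. It follows that $\mathbb E_sX_s+\mathbb E_{s+\epsilon}X_{s+\epsilon}\ge c_0\alpha^2/8$. Average over $s\in[-T^{-1/4},0]$, and sum over the order $\log T$ choices of $\ell$.

**Part (ii).** For a small constant $\alpha$, put
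$$s^2=\alpha\min\{T^{-1/2},(b+1)^{-1}\},\qquad W=c_0s^2T/50.$$
Suppose, for a contradiction, that $D(0),D(s)\le W/100$. Let $\nu_i=u_i-K_0^ix_i$ and $\nu=\nu_1+\nu_2$, stacked over $t<N$. Since $\nu=(u-K_sx)+(K_s-K_0)x$, inequalities (7) and (8) and Markov's inequality give
$$\mathbb E_s\|\nu\|^2\le Cs^2T,\qquad \mathbb P_s(\|\nu\|\le3\sqrt W)\le0.02. \tag{9}$$
We show that the last probability must in fact be large.

*Step 1: Only correlations between the agents distinguish the models.* Let $F_s=A_s+B_sK_0$. Let $G_s$ be the block lower triangular matrix with blocks $F_s^{t-j}$, and let $\mathbf B_s=I_N\otimes B_s$. The states $x(1),\dots,x(N)$ stack to $x=G_s(w+\mathbf B_s\nu)$.

Uniformly in $N$, both $G_s$ and $G_s^{-1}$ are bounded and Lipschitz in $s$ in operator norm. Thus $\Gamma_s=G_sG_s^\top$ has spectrum in $[c,C]$.

Put $H=G_0\mathbf B_0$. Let $\mathbb Q_\Gamma$ be the law obtained by running the policy on
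$$x=y+H\nu,\qquad y\sim\mathcal N(0,\Gamma).$$
This recursion is causal, and $\mathbb Q_{\Gamma_0}=\mathbb P_0$. Under both $\mathbb P_s$ and $\mathbb Q_{\Gamma_s}$, the successive blocks of $G_s^{-1}x$ are conditionally Gaussian with identity covariance. Therefore
$$\mathrm{KL}(\mathbb P_s\|\mathbb Q_{\Gamma_s})=\tfrac12\mathbb E_s\|(\mathbf B_s-G_s^{-1}H)\nu\|^2\le Cs^4T\le C\alpha^2.$$

The block of $\Gamma_s$ at times $(t+l,t)$ is $F_s^l\Sigma_s-F_s^{t+l}\Sigma_s(F_s^t)^\top$. At $s=0$,
$$\frac d{ds}(F_s^l\Sigma_s)=\begin{bmatrix}I&0\end{bmatrix}\begin{bmatrix}F_0&\dot F\\0&F_0\end{bmatrix}^l\begin{bmatrix}\dot\Sigma\\ \Sigma_0\end{bmatrix}.$$
By hypothesis, the two diagonal blocks of this derivative vanish for $l<2n$. By Cayley–Hamilton, they vanish for all $l$. Each within-agent block of $\Gamma_s-\Gamma_0$ at times $(t+l,t)$ therefore has norm at most $C\lambda^l(s^2+|s|\lambda^t)$.

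Let $\Delta$ be the between-agent part of $\Gamma_s-\Gamma_0$. Then
$$\|\Delta\|_{\rm op}\le C|s|,\qquad \|\Gamma_s-\Gamma_0-\Delta\|\le C(\sqrt Ts^2+|s|).$$
Centered Gaussian laws with covariance spectra in $[c,C]$ have TV distance at most a constant times the Frobenius distance of their covariances. With Pinsker's inequality and data processing, we obtain
$$\mathrm{TV}(\mathbb P_s,\mathbb Q_{\Gamma_0+\Delta})\le C\sqrt\alpha. \tag{10}$$

*Step 2: A protocol simulates the plant.* As in [12], we use common randomness to supply the nominal correlation. We also split off some noise to simulate signaling. Fix a small constant $\kappa>0$ and write
$$y=y^0+\xi+H(\zeta_1+\zeta_2),$$
with independent terms
$$y^0\sim\mathcal N(0,\Gamma_0-\kappa I-2\kappa HH^\top),\qquad \zeta_i\sim\mathcal N(0,\kappa I),\qquad \xi\sim\mathcal N(0,\kappa I+\chi\Delta).$$
The cases $\chi=0$ and $\chi=1$ give $\mathbb Q_{\Gamma_0}$ and $\mathbb Q_{\Gamma_0+\Delta}$.

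Give agent $i$ its whole component $\xi_i$ in advance. Put $y^0$, the seed and all explicit bits on a public board. At time $t$, agent $i$ also posts $z_i(t)=\nu_i(t)+\zeta_i(t)$. Since
$$x=y^0+\xi+H(z_1+z_2),$$
each agent can compute its own states and run its policy. The protocol does not depend on $\chi$. Its inputs $\xi_1,\xi_2$ are independent when $\chi=0$. When $\chi=1$, their canonical correlations are at most $\rho=\|\Delta\|_{\rm op}/\kappa\le C|s|$.

*Step 3: Small regret limits signaling.* The individual $\nu_i$ may be large and cancel, so we center them. Under $\chi=0$, the inputs remain independent given the board, because the likelihood of each post depends on only one input. Thus $\nu_1(t)$ and $\nu_2(t)$ are conditionally independent given the board just before the posts $z_i(t)$. Their sum is square integrable, so each has a finite conditional second moment.

Let $\mu_i(t)$ be the conditional mean of $\nu_i(t)$ under $\chi=0$. We regard it as a fixed function of the board, used under both hypotheses. Set
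$$W_0=\sum_t\|\mu_1(t)+\mu_2(t)\|^2,\qquad W_i=\sum_t\|\nu_i(t)-\mu_i(t)\|^2\quad(i=1,2).$$
Conditional independence gives $\mathbb E_0(W_0+W_1+W_2)=D(0)$. The event $\mathcal E=\{\max_jW_j\le W\}$ therefore has probability at least $0.99$ under $\chi=0$. On $\mathcal E$, we have $\|\nu\|\le3\sqrt W$.

Now truncate the protocol. From the first time its running sum for $W_i$ would exceed $W$, agent $i$ posts $\mu_i+\zeta_i$ instead. At the end, it posts one bit saying whether this happened. Under either hypothesis, $\mathcal E$ occurs exactly when neither agent truncates and $W_0\le W$. Thus $\mathcal E$ can be read from the truncated transcript $\Pi$.

Compare each Gaussian post with $\mathcal N(\mu_i(t),\kappa I)$. The relative entropies sum to at most $W/(2\kappa)$ per agent on every path. The chain rule gives
$$I(\Pi;\xi_1,\xi_2)\le b+2+W/\kappa. \tag{11}$$

To obtain finite alphabets, replace each $z_i-\mu_i$ by its cell in a fine finite partition. Both agents continue from a common sample of $\mathcal N(0,\kappa I)$ conditioned on that cell. The means of these posts have norm at most $\sqrt W$, so the change in the law of the run can be made arbitrarily small in TV. The bound (11) persists by data processing.

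Lemma 3 and Pinsker's inequality now show that the probabilities of $\mathcal E$ under the two hypotheses differ by at most
$$\rho\sqrt{b+2+W/\kappa}\le C\sqrt\alpha.$$
With (10), this gives $\mathbb P_s(\|\nu\|\le3\sqrt W)\ge0.99-C\sqrt\alpha$, which contradicts (9) for small $\alpha$. Hence $\max\{D(0),D(s)\}\ge cs^2T$.

**Part (iii).** Here $F_s=F_0$, so $\Delta=0$ and $\rho=0$. The same argument applies with $s^2=\alpha T^{-1/2}$, whatever the value of $b$. ∎

**Theorem 4 (Optimal Regret for Every Budget):** *Let $\theta_0$ be stabilizable with $B_1,B_2\ne0$. For all large $T$, uniformly in $b\ge0$,*
$$\mathcal R^*(\theta_0,T,b)\asymp\begin{cases}\log T&\text{for Type I},\\[2pt] \log T+\min\{\sqrt T,\ T/(b+1)\}&\text{for Type II},\\[2pt] \sqrt T&\text{for Type III}.\end{cases}$$

*Proof:* Theorem 2, applied to a neighborhood of $\theta_0$, always gives $O(\sqrt T)$. Suppose $DK(\theta_0)$ vanishes on $\ker J(\theta_0)$, for either choice of $J$. Then $\|DK(\theta_0)v\|\le C\|J(\theta_0)v\|$ for all $v$. Track from time zero with $\bar\theta=\theta_0$, $\delta=T^{-1/4}$ and the corresponding $M$. Taylor's theorem and (4) give (5) with a constant $\sigma$, because $\delta^2=T^{-1/2}$. Theorem 1 yields the remaining upper bounds.

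The lower bounds follow from Theorem 3 once we know that $DK(\theta_0)\ne0$. Take $v=(I,0)$ and $S=\sum_{j\ge0}(F^j)^\top PF^j\succ0$. In (2), $\dot P=SF+F^\top S$, so
$$(R+B^\top PB)\,DK(\theta_0)v=-B^\top S(I+F^2).$$
This is nonzero, since $B\ne0$ and $F$ is stable. ∎

Suppose $\theta_0$ is interior to $\Theta$. By Theorem 2, SigCE attains these rates without knowing $\theta_0$ whenever $\sigma_{\rm loc}(\theta_0)>0$, or $\theta_0$ is of Type II with $\sigma_{\rm cen}(\theta_0)>0$, or $\theta_0$ is of Type III. In these cases, the rates also hold on small fixed neighborhoods.

### A. Satisfying the Identifiability Conditions

**Lemma 6:** *(a) We have $\sigma_{\rm cen}>0$ if and only if the off-diagonal blocks $K_{12},K_{21}$ have full row rank. If this fails and $A$ is invertible, the model is of Type III. In particular, this covers every stabilizable model with invertible $A$ and $d_1>n_2$.*

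*(b) If $\max(d_1,d_2)\le\min(n_1,n_2)$, then $\sigma_{\rm loc}>0$ for Lebesgue-almost every $(\theta,Q,R)$ with $\theta$ stabilizable and $Q,R\succ0$.*

*Proof:* (a) The equation $J_{\rm cen}v=0$ says that $\dot B_iK_{ij}=0$ for $j\ne i$, and that $\dot A_i=-\dot B_iK_{ii}$. This proves the first claim. For such $v\neq0$ we have $\dot B\ne0$. As in [3], equation (2) reduces to $(R+B^\top PB)DK\,v=-\dot B^\top LA$, which is nonzero.

(b) The function $\det(J_{\rm loc}^\top J_{\rm loc})$ is analytic. Its domain is open, and it is connected because scaling $A$ to zero preserves stabilizability. It suffices to find one point where $J_{\rm loc}$ is injective.

Take $R=I$ and $B_i=\frac12[I_{d_i},0]^\top$. Let $L$ be symmetric with $L_{ii}=I$ and with $L_{12}$ equal to half the rectangular identity. Then $P=(L^{-1}-BB^\top)^{-1}\succ0$. For small $A$, equation (1) holds with $Q=P-A^\top LA\succ0$. If $A$ is invertible, the blocks $K_{ij}=-B_i^\top L_{ij}A_j$ have full row rank, so $J_{\rm cen}$ is injective.

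We have $F=YA$, where $Y=I-BB^\top L$ has invertible diagonal blocks and nonzero off-diagonal blocks. Put $A_i=sY_{ii}^{-1}F_i$, where each $F_i$ has distinct nonzero real eigenvalues. Then
$$F=s\bar F,\qquad \bar F=\begin{bmatrix}F_1&G\\H&F_2\end{bmatrix},\qquad G=Y_{12}Y_{22}^{-1}F_2,\quad H=Y_{21}Y_{11}^{-1}F_1.$$
Choose the eigenbases generically, so that $G$ and $H$ have no zero entries in those bases.

It remains to show that $F\mapsto M_{\rm loc}$ has injective derivative at $s\bar F$ for small $s$. Subtract $I$ from the lag-zero blocks and divide them by $s^2$. Divide the lag-$l$ blocks by $s^l$ for $l\ge1$. As $s\to0$, the rescaled map converges locally in $C^1$ to
$$\bar F\mapsto\big((\bar F\bar F^\top)_{ii},\ (\bar F^l)_{ii}\big)_{i=1,2;\ 1\le l<2n}.$$

Consider a direction annihilated by the derivative of this limit. The case $l=1$ gives $\dot F_1=\dot F_2=0$. The block $(\bar F^l)_{11}$ equals $GF_2^{l-2}H$ plus a polynomial in $F_1$ and the matrices $GF_2^kH$ with $k<l-2$. By induction, $GF_2^kH$ has zero derivative for $k<n_2$.

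In the eigenbases, Vandermonde inversion shows that every product $G_{aj}H_{ja'}$ has zero derivative. By symmetry, so does every $H_{j'a}G_{aj}$. All entries are nonzero, so $\dot G=\gamma G$ and $\dot H=-\gamma H$ for a single scalar $\gamma$. The derivative of $(\bar F\bar F^\top)_{11}$ is then $2\gamma GG^\top$, which forces $\gamma=0$. Injectivity persists for small $s>0$. ∎

## VI. Analytical Example

We finish by showing that Type II occurs in a simple formation problem. Two planar robots have integrator dynamics, with
$$A=B=R=I_4,\qquad x^\top Qx=\|x_1\|^2+\|x_2\|^2+\|x_1-x_2\|^2.$$
The sum and difference modes decouple. Their Riccati solutions are $p_+=(1+\sqrt5)/2$ and $p_-=(3+\sqrt{21})/2$, with gains $k_\pm=-p_\pm/(1+p_\pm)$. Thus $K_{ii}=k_0I$ and $K_{12}=K_{21}=k_1I$, where
$$k_0=\tfrac12(k_++k_-)\in(-1,0),\qquad k_1=\tfrac12(k_+-k_-)\ne0.$$
By Lemma 6(a), $\sigma_{\rm cen}>0$.

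Let $O_s$ be rotation by the angle $s$, and consider the curve of models
$$B_1=O_s,\qquad B_2=O_s^\top,\qquad A_i=(1+k_0)I-k_0B_i.$$
Under the nominal gain, the closed loop is the nominal one conjugated by $\operatorname{diag}(O_s,I)$. The nominal local autocovariances are multiples of $I_2$, so they are unchanged. The tangent $v$ of the curve therefore lies in $\ker J_{\rm loc}$.

Along the curve $B$ is orthogonal, and (1) gives $P=Q-A^\top BK$. If $DK\,v$ were zero, we would have $\dot P_{11}=-k_0(1+k_0)\dot O_0$. This matrix is nonzero and skew-symmetric, which contradicts the symmetry of $P$. Hence the model is of Type II, and
$$\mathcal R^*\asymp\log T+\min\{\sqrt T,\ T/(b+1)\}.$$
Under the nominal gain, neither robot can detect the rotation from its own trajectory. Their optimal regret remains of order $\sqrt T$ for every $b=O(\sqrt T)$, and it reaches the centralized order $\log T$ exactly when $b=\Omega(T/\log T)$.
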